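\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,booktabs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\bd}{bd}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\numberwithin{equation}{section}

\title{Sharp convergence constants for Euclidean norm minimization in convex vector optimization with 2, 3, 9 and 25 objectives}
\author{Claude}
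\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we study the constant in the convergence rate of the outer approximation algorithm of Ararat, Ulus and Umer for convex vector optimization problems with $q$ objectives, a compact feasible region and a polyhedral ordering cone. Let $\delta_k$ be the Hausdorff error after $k$ iterations. For every norm, and without smoothness assumptions, we bound the limit points of $k^{2/(q-1)}\delta_k$ from both sides by means of a curvature integral of the Pareto frontier. The upper bound involves the density of the densest sphere packing of $\R^{q-1}$, and the lower bound that of the thinnest covering. Our main result is that, for the Euclidean norm and $q\in\{2,3,9,25\}$, the constant in the upper bound cannot be reduced. For every such ordering cone, we construct nonsmooth problems on which the cuts of the algorithm form the integer, hexagonal, $E_8$ or Leech lattice at infinitely many scales, however ties are broken. For $q\in\{2,3\}$, the same problems show that the lower bound is also sharp.
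\end{abstract}

\section{Introduction}

A convex vector optimization problem (CVOP) is commonly solved by approximating its upper image, the set of all outcomes that are attainable or dominated by an attainable one. Outer approximation algorithms enclose this set in a polyhedron and refine the polyhedron by cuts; see, for instance, \cite{AUU22,Ben98,LRU14}.

In 2023, Ararat et al.\ \cite{AUU} analyzed an algorithm that projects a farthest vertex onto a compact part $\A$ of the upper image and cuts at the projection. For $q$ objectives, they showed that the error $\delta_k$ after $k$ iterations is $\OO(k^{1/(1-q)})$ under every norm. Under the Euclidean norm, they obtained
\begin{equation}\label{eq:old}
\limsup_{k\to\infty}k^{2/d}\delta_k\le 16R(\A)\Big(\frac{q\pi_q}{\pi_{d}}\Big)^{2/d},\qquad d:=q-1,
\end{equation}
where $R(\A)$ is the circumradius of $\A$ and $\pi_d$ is the volume of the unit ball of $\R^d$. Recently, Alshahrani \cite{Als} extended the exponent $2/d$ to the $\ell_p$-norms with $1<p<\infty$. This exponent is optimal in the worst case, so what remains to be determined is the constant.

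For convex bodies with smooth boundary, there is a substantial literature on such constants. The error of best approximation by polytopes is asymptotically given by a curvature integral and the density $\vartheta_d$ of the thinnest covering of $\R^d$ by equal balls; see Schneider \cite{Sch81}, Gruber \cite{Gru93} and B\"or\"oczky \cite{Bor00}. Estimates for adaptive methods in terms of the density $\Delta_d$ of the densest sphere packing go back to Efremov and Kamenev \cite{EK02}; see also \cite{Kam16}. These are the results closest to ours. They rest on the fact that the points selected by a greedy rule are well separated. Separation alone does not tell whether a greedy rule can actually produce a \emph{densest} packing, and do so at infinitely many scales on one fixed problem.

In this paper, we show that it can. First, we attach a curvature integral $I$ to every CVOP considered in \cite{AUU}, smooth or not, and prove for every norm that
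\begin{equation}\label{eq:new}
\frac12\Big(\frac{\vartheta_dI}{\pi_d}\Big)^{2/d}\le\liminf_{k\to\infty}k^{2/d}\delta_k\le\limsup_{k\to\infty}k^{2/d}\delta_k\le2\Big(\frac{\Delta_dI}{\pi_d}\Big)^{2/d}.
\end{equation}
This extends the smooth estimates mentioned above. It also gives the exponent $2/d$ for all norms, which was asked for in \cite{AUU}. In the Euclidean case, the upper bound is less than one eighth of the bound in \eqref{eq:old}.

Our main result, Theorem~\ref{thm:sharp}, states that under the Euclidean norm the last inequality in \eqref{eq:new} cannot be improved by any constant factor if $q\in\{2,3,9,25\}$. This holds for every admissible ordering cone, including the positive orthant, and for every rule of breaking ties. The cases $q=9$ and $q=25$ use the solutions of the sphere packing problem by Viazovska \cite{Via} and Cohn et al.\ \cite{CKMRV}. For $q\in\{2,3\}$, the first inequality is sharp as well. To our knowledge, sharpness of the packing bound has not been established before in any dimension $q\ge3$.

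The construction uses lattices that turn into smaller copies of themselves when suitable deep holes are filled. A related behavior of greedy point selection in cubes of dimensions two and four is described by Pronzato and Zhigljavsky \cite{PZ}. In our setting, there are three obstacles. The algorithm starts from a cone and has to grow a large piece of the lattice by itself. Euclidean projection displaces the cuts from the lattice positions. Finally, in dimensions $8$ and $24$, most deep holes must be left unfilled, although they are as deep as the desired ones. We deal with these by a slowly growing seed, by giving each desired cut its own small facet, and by a tilt that makes the algorithm sweep through the holes in a suitable direction.

Section~\ref{sec:pre} recalls the algorithm and defines $I$. The bounds \eqref{eq:new} are proved in Section~\ref{sec:bounds}. The lattice construction is given in Section~\ref{sec:lat} and turned into a CVOP in Section~\ref{sec:sharp}. We evaluate the constants in Section~\ref{sec:ex} and close with open questions in Section~\ref{sec:con}.

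\section{Preliminaries and problem definition}\label{sec:pre}

Let $q\ge2$ and $d=q-1$. We fix a norm $\norm{\cdot}$ on $\R^q$, with dual norm $\norm{\cdot}_*$ and Hausdorff distance $\delta^H$. The Euclidean norm is denoted by $|\cdot|$, the Euclidean unit sphere of $\R^q$ by $\mathbb S^d$, and the closed Euclidean ball with center $p$ and radius $r$ by $\B(p,r)$.

\begin{problem}\label{prob}
Minimize $\Gamma(x)$ over $x\in\X$ with respect to a solid pointed polyhedral cone $C\subseteq\R^q$. Here, $\X$ is a compact convex set with nonempty interior, and $\Gamma$ is continuous and $C$-convex. The upper image is $\PP:=\Gamma(\X)+C$.
\end{problem}

Let $w^1,\dots,w^J$ be the normalized extreme directions of the dual cone $C^+$, and let $\bar w$ be their normalized sum. We put
\[
s(w):=\min_{x\in\X}w\cdot\Gamma(x)\quad(w\in C^+),\qquad
\PP_0:=\{y\mid w^j\cdot y\ge s(w^j),\ j=1,\dots,J\}.
\]
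Algorithm~1 of \cite{AUU} selects a number $\gamma>\max_\X\bar w\cdot\Gamma+\delta^H(\PP_0,\PP)$. It intersects $\PP$ and $\PP_0$ with the halfspace $\{y\mid\bar w\cdot y\le\gamma\}$, which gives a convex body $\A$ and a polytope $\A_0\supseteq\A$. In iteration $k\ge0$, it finds a vertex $v_k$ of $\A_k$ farthest from $\A$, a nearest point $y_k\in\A$ to $v_k$, and a normal $w_k$. It then sets
\[
\A_{k+1}:=\A_k\cap\mathcal H_k,\qquad \mathcal H_k:=\{y\mid w_k\cdot y\ge w_k\cdot y_k\}.
\]
By \cite[Proposition 3.6, Lemma 5.1]{AUU}, the error $\delta_k:=\delta^H(\A_k,\A)$ and the cut satisfy
\begin{equation}\label{eq:cut}
\A\subseteq\mathcal H_k,\qquad\norm{w_k}_*=1,\qquad w_k\cdot(y_k-v_k)=\norm{y_k-v_k}=\delta_k.
\end{equation}
A \emph{run} is any sequence obtained in this way, with the stopping test omitted. The errors of a run are nonincreasing. If $\delta_k=0$, then we set all later errors to zero.

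We use Alexandrov's theorem in the following form \cite[Theorem 13.51]{RW}. A concave function $s$ has a second order Taylor expansion at almost every interior point $w$ of its domain, and its supergradients at $w'$ equal $\nabla s(w)+D^2s(w)(w'-w)+o(|w'-w|)$.

\begin{definition}
For almost every $w\in\mathbb S^d\cap C^+$, let $f(w)$ be the determinant of $-D^2s(w)$ restricted to $w^\perp$. The \emph{curvature integral} of Problem~\ref{prob} is
\[
I:=\int_{\mathbb S^d\cap C^+}f(w)^{1/2}\,\norm{w}_*^{-d/2}\,dw .
\]
\end{definition}

The number $f(w)$ is the product of the principal radii of curvature of the frontier at the point with inner normal $w$. The integral of $f$ is at most the surface area of $\A$, see \cite{Sch14}; in particular, $I$ is finite.

\begin{remark}\label{rem:chart}
The quadratic form $-D^2s(w)/\norm w_*$ is invariant under dilations of $C^+$ and has the radial direction in its kernel. Hence, it defines a form on the set of rays of $C^+$, and $I$ is the corresponding volume. In particular, let $w(\cdot)\colon\R^d\to\R^q\setminus\{0\}$ be affine and injective, and put
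\[
W:=\{p\mid w(p)\in\Int C^+\},\qquad g(p):=-s(w(p)),\qquad N(p):=\norm{w(p)}_*.
\]
Then, the rays through $w(W)$ contribute $\int_W(\det D^2g)^{1/2}N^{-d/2}\,dp$ to $I$.
\end{remark}

\section{Convergence constants under an arbitrary norm}\label{sec:bounds}

In this section, we prove the bounds whose sharpness is studied afterwards.

\begin{theorem}\label{thm:bounds}
The inequalities \eqref{eq:new} hold for every instance of Problem~\ref{prob}, every norm and every run.
\end{theorem}

Following \cite[Chapter 8]{LBK}, \cite{AUU} and \cite{Als}, we record the cuts on a parallel surface. Let $\Sigma:=\bd(\A+\B(0,1))$. For $z\in\Sigma$, let $y(z)$ be the Euclidean projection of $z$ onto $\A$, and let $\nu(z):=y(z)-z$. Both maps are $1$-Lipschitz, and $\nu(z)$ is an inner unit normal of $\A$ at $y(z)$. We put $\nu_j:=w_j/|w_j|$ and $z_j:=y_j-\nu_j\in\Sigma$, so that $y(z_j)=y_j$ and $\nu(z_j)=\nu_j$.

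\begin{lemma}\label{lem:sep}
Suppose that all errors are positive. Then, for $i<j$, we have
\begin{equation}\label{eq:sep}
\nu_i\cdot(y_j-y_i)\ge\delta_j\norm{\nu_i}_*\big(1-\norm{w_i-w_j}_*\big).
\end{equation}
Moreover, there exists $c>0$ such that $|z_i-z_j|\ge c\sqrt{\delta_k}$ whenever $i<j\le k$. In particular, $\delta_k\to0$.
\end{lemma}

\begin{proof}
Since $v_j\in\mathcal H_i$, we get from \eqref{eq:cut} that
\[
w_i\cdot(y_j-y_i)\ge w_i\cdot(y_j-v_j)=\delta_j+(w_i-w_j)\cdot(y_j-v_j).
\]
This gives \eqref{eq:sep}. The left side of \eqref{eq:sep} is at most $(\nu_i-\nu_j)\cdot(y_j-y_i)\le|z_i-z_j|^2$. If $|z_i-z_j|$ is below a suitable constant, then $\norm{w_i-w_j}_*\le1/2$ and the separation follows. Otherwise, it follows from $\delta_k\le\delta_0$. The last assertion holds because $\Sigma$ is compact.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
If some error is zero, then $\A$ is a polytope, $I=0$, and there is nothing to prove. We assume that all errors are positive.

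\emph{Upper bound.} Radial projection from an interior point of $\A$ maps the $2q$ facets of a cube onto $\Sigma$. For each facet, this gives a bi-Lipschitz parametrization defined near $D=[-1,1]^d$. Fix one facet, regard $y$ and $\nu$ as functions of the parameter $t$, and let $t_j\in D$ be the parameters of those $z_j$ that lie in its image. For $\ell\ge1$, put
\[
n_k(t):=\#\{j\le k\mid |t_j-t|\le\ell\sqrt{\delta_k}\}.
\]
Then,
\begin{equation}\label{eq:avg}
\delta_k^{d/2}\,\#\{j\le k\mid t_j\text{ is defined}\}=\int_{\R^d}\frac{n_k(t)}{\pi_d\ell^d}\,dt.
\end{equation}
By Lemma~\ref{lem:sep}, the integrand is bounded independently of $k$ and $\ell$, and it vanishes outside a shrinking neighborhood of $D$.

Almost every $t\in D$ is a point of differentiability of $y$ and $\nu$. At such a point, $Q_t(h):=-(D\nu\,h)\cdot(Dy\,h)$ is a positive semidefinite form. Let $i<j$ be counted by $n_k(t)$. Divide the segment from $t_i$ to $t_j$ into $M$ equal parts, and let $y^{a},\nu^{a}$, $0\le a\le M$, be the values at the division points. Since $\nu^a\cdot(y^a-y^{a-1})\le0$, we obtain, as $k\to\infty$,
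\[
\nu_i\cdot(y_j-y_i)\le\sum_{a=1}^M(\nu^0-\nu^a)\cdot(y^a-y^{a-1})=\frac{M+1}{2M}\,Q_t(t_j-t_i)+o(\delta_k).
\]
We combine this with \eqref{eq:sep}, rescale by $\delta_k^{-1/2}$ around $t$, pass to convergent subsequences, and let $M\to\infty$. It follows that $\limsup_kn_k(t)$ is at most the largest size of a subset of $\B(0,\ell)$ whose distinct points satisfy $Q_t(h-h')\ge2\norm{\nu(t)}_*$. If $Q_t$ is singular, then this size is $\OO(\ell^{d-1})$. Otherwise, such points are the centers of a packing by translates of the ellipsoid $\{Q_t\le\norm{\nu(t)}_*/2\}$. In both cases,
\[
\limsup_{\ell\to\infty}\limsup_{k\to\infty}\frac{n_k(t)}{\pi_d\ell^d}\le\frac{2^{d/2}\Delta_d}{\pi_d}\,(\det Q_t)^{1/2}\norm{\nu(t)}_*^{-d/2}.
\]
We apply the reverse Fatou lemma twice in \eqref{eq:avg} and sum over the facets to get
\begin{equation}\label{eq:fatou}
\limsup_{k\to\infty}k\delta_k^{d/2}\le\frac{2^{d/2}\Delta_d}{\pi_d}\sum_{\text{facets}}\int_D(\det Q_t)^{1/2}\norm{\nu(t)}_*^{-d/2}\,dt.
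\end{equation}

It remains to bound the sum by $I$. Extend $s$ to $\R^q$ by $s(w):=\min_{y\in\A}w\cdot y$, and extend $f$ accordingly. Where $\det Q_t>0$, the Jacobian $J\nu(t)$ is positive. By the area formula, $\nu(t)$ is an Alexandrov point of $s$ for almost all such $t$. There, $y=\nabla s(\nu)$ and $Dy=D^2s(\nu)D\nu$. Hence, $\nu(t)$ determines the point of $\Sigma$, and $(\det Q_t)^{1/2}=f(\nu)^{1/2}J\nu$. By the area formula again, the sum in \eqref{eq:fatou} is at most $\int_{\mathbb S^d}f^{1/2}\norm w_*^{-d/2}dw$.

For $w\notin C^+$, every minimizer of $w\cdot y$ over $\A$ satisfies $\bar w\cdot y=\gamma$, so $D^2s(w)\bar w=0$. Since also $D^2s(w)w=0$, the function $f$ vanishes almost everywhere outside $C^+$. Thus, the last integral equals $I$.

\emph{Lower bound.} We use Remark~\ref{rem:chart} with a map for which $w(W)$ meets all rays of $\Int C^+$. Let $F_k$ be the set of $p\in W$ such that $w(p)$ is a positive multiple of one of $w_0,\dots,w_{k-1}$. Fix $\lambda>1$, $\ell\ge1$ and an Alexandrov point $p_0$ of $g$ at which $H:=D^2g(p_0)$ is positive definite. Put
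\[
E_k:=\{h\mid\tfrac12h\cdot Hh\le\lambda^2\delta_kN(p_0)\}.
\]
We claim that, for large $k$, the set $p+E_k$ meets $F_k$ whenever $|p-p_0|\le\ell\sqrt{\delta_k}$.

Take the second order Taylor polynomial of $g$ at $p_0$, and raise its tangent plane at $p$ by $\lambda\delta_kN(p_0)$. The resulting affine function has the form $-w(\cdot)\cdot y$ for some $y\in\R^q$. For large $k$, it exceeds $g$ by more than $\delta_kN(p)$ at $p$, and it is below $g$ on the boundary of $p+E_k$. By the first property, the distance from $y$ to $\A$ exceeds $\delta_k$. Hence, $y$ violates a defining inequality of $\A_k$, whose normal belongs to the convex cone $\{w\mid w\cdot y<s(w)\}$. This cone contains $w(p)$ and, by the second property, avoids the boundary of the cone over $w(p+E_k)$. Therefore, it lies inside the latter cone. The normals $w^j$ and $-\bar w$ of $\A_0$ do not belong to $\Int C^+$, so the claim follows.

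Consequently, the translates of $E_k$ centered in $F_k\cap\B(p_0,\ell\sqrt{\delta_k})$ cover a ball of radius $(\ell-\OO(1))\sqrt{\delta_k}$, and
\[
\liminf_{\ell\to\infty}\liminf_{k\to\infty}\frac{\#\big(F_k\cap\B(p_0,\ell\sqrt{\delta_k})\big)}{\pi_d\ell^d}\ge\frac{\vartheta_d(\det H)^{1/2}}{\pi_d(2\lambda^2N(p_0))^{d/2}}.
\]
We integrate over $p_0$ as in \eqref{eq:avg}, use Fatou's lemma twice, and let $\lambda\to1$. Since $\#F_k\le k$, this gives $\liminf_kk\delta_k^{d/2}\ge2^{-d/2}\vartheta_dI/\pi_d$.
\end{proof}

\section{A nested family of lattices}\label{sec:lat}

In this section, we construct the set that will index the normals of our upper images. Let $d\in\{1,2,4,8,24\}$, and let $L_0\subseteq\R^d$ be the lattice in the following table, scaled to have covering radius $1$.
\begin{center}
\begin{tabular}{lccccc}
\toprule
$d$&$1$&$2$&$4$&$8$&$24$\\
\midrule
$L_0$&integer&hexagonal&$D_4$&$E_8$&Leech\\
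$\alpha$&$2$&$\sqrt{-3}$&$1+\mathrm i$&$1+\mathrm i$&$1+\mathrm i$\\
$\Delta(L_0)/\pi_d$&$1/2$&$1/\sqrt{12}$&$1/8$&$1/16$&$1$\\
\bottomrule
\end{tabular}
\end{center}
Here, $\Delta(L_0)$ is the packing density of $L_0$. It equals $\Delta_d$ for $d\ne4$; see \cite{CS} for $d\le2$ and \cite{Via,CKMRV} for $d\in\{8,24\}$. A \emph{deep hole} is a point whose distance from the lattice equals the covering radius. We use the following standard facts; see \cite{CS}, in particular Chapters 4, 10, 12, 14 and 23.
\begin{enumerate}[(F1)]
\item The minimal distance of $L_0$ is $|\alpha|$. For $d\ge2$, the lattice has an Eisenstein or Gaussian structure, so that $\alpha L_0\subseteq L_0$ in all cases.
\item For $d\le2$, all deep holes lie in $\alpha^{-1}L_0$. For $d\in\{4,8\}$, they lie in $\frac12L_0$.
\item For $d\ge4$, squared lengths in $L_0$ are integers, and they are even if $d=4$. The nearest lattice points of a deep hole $c\in\frac12L_0$ are $c\pm e_1,\dots,c\pm e_d$ for an orthonormal basis $e_1,\dots,e_d$.
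\item For $d=24$, each lattice vector of squared length $3$ is a sum of two minimal vectors. The $4600$ minimal vectors at angle $\pi/3$ to a given minimal vector form an antipodal spherical $7$-design in their $23$-dimensional affine hull.
\end{enumerate}

Put $L_m:=\alpha^{-m}L_0$ and $r_m:=|\alpha|^{-m}$. Then, $L_m\subseteq L_{m+1}$, and $r_m$ is both the covering radius of $L_m$ and the minimal distance of $L_{m+1}$. Hence, \emph{every point of $L_{m+1}\setminus L_m$ is a deep hole of $L_m$}. For $d\ge4$, we have $L_{m+2}=\frac12L_m$.

The convex hull of the points of $L_m$ nearest to some $o\in\R^d$ is a \emph{Delaunay face}, with center $o$ and radius $\varrho=\dist(o,L_m)\le r_m$. Each $p\in\R^d$ lies in the relative interior of exactly one such face, its \emph{carrier}. If $p=\sum_i\lambda_iz_i$ is a convex combination of the vertices of a Delaunay face, then
\begin{equation}\label{eq:V}
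V_m(p):=\sum_i\lambda_i|z_i-p|^2=\varrho^2-|p-o|^2.
\end{equation}
This defines a continuous periodic function whose maximum $r_m^2$ is attained exactly at the deep holes. A deep hole is an interior point of its carrier, since otherwise it could be moved away from all its nearest lattice points.

The next two lemmas provide the direction in which the algorithm will sweep.

\begin{lemma}\label{lem:half}
Let $d=24$, and let $\xi$ be a unit vector parallel to a vector of $L_0$ of squared length $2$ or $4$. Then, for every $u\notin L_0$, there exists $z\in L_0$ with $|z-u|^2<2$ and $\xi\cdot(z-u)>0$.
\end{lemma}

\begin{proof}
First, suppose that $e:=\sqrt2\,\xi\in L_0$. Among the lattice points nearest to $u-e/2$, let $z'$ have the largest $\xi$-component. Write $a:=z'-u+e/2=\sigma\xi+a_\perp$ with $a_\perp\perp\xi$. Then, $|a|\le1$, and comparison with $z'\pm e$ gives $-1/\sqrt2<\sigma\le1/\sqrt2$. If $\sigma\le0$, then $z=z'+e$ works, because $z-u=a+e/2$ has squared length at most $3/2$.

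Let $\sigma>0$. The $4600$ vectors in (F4) have the form $e/2+\varphi$ with $\varphi\perp\xi$ and $|\varphi|^2=3/2$. By the design property, the ratio of the fourth to the second moment of $a_\perp\cdot\varphi$ is $\frac3{25}\cdot\frac32|a_\perp|^2$ if $a_\perp\neq0$. Hence, some $\varphi$ satisfies $2a_\perp\cdot\varphi\le-0.8|a_\perp|$. Take $z=z'+e/2+\varphi$. Then, $z-u=a+\varphi$ has $\xi$-component $\sigma$, and
\[
|z-u|^2\le|a|^2+\tfrac32-0.8|a_\perp|,\qquad |a|^2\le\min\{1,\tfrac12+|a_\perp|^2\}\le\tfrac12+\tfrac1{\sqrt2}|a_\perp|.
\]
This gives $|z-u|^2<2$ if $a_\perp\ne0$. If $a_\perp=0$, then $z'\ne u$ implies $|a|^2<1/2$, and the same conclusion holds.

Next, suppose that $2\xi\in L_0$. Every lattice vector $h\ne2\xi$ satisfies $|h-2\xi|^2\ge2$. Together with (F3), this gives
\begin{equation}\label{eq:quarter}
\xi\cdot h\in\tfrac14\mathbb Z,\qquad\xi\cdot h\le\tfrac14(|h|^2+2).
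\end{equation}
Call $z\in L_0$ positive if $\xi\cdot(z-u)>0$. We may assume that no nearest lattice point of $u$ is positive. Let $t\ge0$ be the largest number such that $u+t\xi$ has a nonpositive nearest lattice point. By maximality, it also has a positive one. Hence, the Delaunay face with center $u+t\xi$ has an edge from a nonpositive point $u+a'$ to a positive point $u+a$. Put $h:=a-a'$. We have $|h|^2\le3$, since the midpoint of an edge of length $2$ would be a deep hole on the boundary of its carrier.

If $|a|^2<2$, then we are done. Otherwise, $|a-t\xi|\le1$ gives $2t\,\xi\cdot a\ge1+t^2$. Moreover, $1\ge|a'-t\xi|^2\ge|a'|^2+t^2$ gives $t<1$. Thus, $\xi\cdot a>1$ and $\xi\cdot h>1$. By \eqref{eq:quarter}, we get $|h|^2=3$, $\xi\cdot h=5/4$ and $-1/4<\xi\cdot a'\le0$.

Write $h=e+e'$ with minimal vectors $e,e'$, so that $|e-e'|^2=5$. By \eqref{eq:quarter}, both have $\xi$-component at most $1$, hence at least $1/4$. So, $u+a'+e$ and $u+a'+e'$ are positive. The point $\bar a:=(a+a')/2$ satisfies $|\bar a-t\xi|^2\le1-3/4$ and $0<\xi\cdot\bar a\le5/8$. Therefore,
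\[
\tfrac12\big(|a'+e|^2+|a'+e'|^2\big)=|\bar a|^2+\tfrac54\le\tfrac{25}{64}+\tfrac14+\tfrac54<2,
\]
and one of the two points works.
\end{proof}

\begin{lemma}\label{lem:partner}
There exist $b>0$ and a unit vector $\xi$, orthogonal to no nonzero vector of $\bigcup_mL_m$, with the following property. For every $m\geq 0$ and every deep hole $u\notin L_{m+1}$ of $L_m$, there exists $c\in L_{m+1}\setminus L_m$ with
\begin{equation}\label{eq:partner}
|c-u|\le(1-b)r_m,\qquad\xi\cdot(c-u)\ge br_m.
\end{equation}
\end{lemma}

\begin{proof}
For $d\le2$, there are no such holes. For $d\ge4$, there are only finitely many pairs $(m,u)$ up to lattice translations and scaling by powers of $2$. Hence, it suffices to find $c\in L_{m+1}$ with $|c-u|<r_m$ and $\xi\cdot(c-u)>0$; note that $|c-u|<r_m$ forces $c\notin L_m$.

If $d\in\{4,8\}$, then $u\in L_{m+2}\setminus L_{m+1}$. By (F3), it is the midpoint of two points of $L_{m+1}$ at distance $r_{m+1}$ from it, and one of them works for any generic $\xi$. If $d=24$, then let $\xi$ be parallel to a minimal vector of $L_0$. After rescaling, Lemma~\ref{lem:half} applies to every $L_{m+1}$ with this direction. The finitely many strict inequalities survive a small generic perturbation of $\xi$.
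\end{proof}

We call $c$ a \emph{partner} of $u$ if \eqref{eq:partner} holds. Given compact sets $G_0\supseteq G_1\supseteq\cdots$, we write
\[
G_\infty:=\bigcap_mG_m,\qquad Y_m:=(L_m\setminus L_{m-1})\cap G_m,\qquad Z_m:=G_\infty\cup\bigcup_{j\ge m}Y_j\qquad(m\ge1),
\]
and $S_0:=(L_0\cap G_0)\setminus\{0\}$. Each $Z_m$ is a compact subset of $G_m$.

\begin{lemma}\label{lem:sets}
The sets $G_m$, an integer $m_1$ and a smaller $b>0$ can be chosen so that the following statements hold for all $m\ge0$.
\begin{enumerate}[(a)]
\item If $m\ge m_1$, then $G_{m+1}+\B(0,3r_m)\subseteq G_m$.
\item We have $\vol G_\infty>0$, and $|p-c|^2\ge br_m^3$ for all $c\in Y_{m+1}$, $p\in Z_{m+2}$.
\item Every $c\in Y_{m+1}$ is a convex combination of points of $L_m\cap G_m$ at distance $r_m$ from $c$.
\item For every $p\in Z_{m+2}$, the vertices of the carrier of $p$ in $L_m$ lie in $G_m$.
\item Every deep hole of $L_m$ within distance $br_m$ of $Z_{m+2}$ belongs to $Y_{m+1}$ or has a partner in $Y_{m+1}$.
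\item We have $\{0\}\cup Z_1\subseteq\Int\conv S_0$ and $S_0\cap G_2=\emptyset$. If the minimal vectors in $S_0$ are multiplied by a factor slightly larger than $1$, then every point of the resulting set is a vertex of its convex hull.
\end{enumerate}
\end{lemma}

\begin{proof}
We begin with a preliminary nested sequence.
\begin{itemize}
\item For $d=1$, let $G_m:=\B(0,2(m+1)r_m)$.
\item For $d=2$, let $G_0$ be the hexagon spanned by the minimal vectors of $L_0$. Let $G_1$ be the six-pointed star formed by twelve Delaunay triangles of $L_1$ whose tips are the vertices of $G_0$. For $m\ge2$, let $G_m$ be $m$ times the hexagon spanned by the minimal vectors of $L_m$. The edge midpoints of $G_2$ are the reflex vertices of $G_1$, so $G_2\subseteq G_1$. For $m\ge2$, the inradius of $G_m$ is $3mr_m/2$, and the circumradius of $G_{m+1}$ is $(m+1)r_m$.
\item For $d\ge4$, let $G_m:=\B(0,\sqrt{x_m}\,r_m)$, where $x_m:=4+\lfloor m/4\rfloor$.
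\end{itemize}
In each case, (a) holds for some $m_1$. We keep these sets up to a large index $n\ge m_1+3$ and redefine the later ones by
\[
G_{m+1}:=\big\{p\mid\B(p,3r_m)\subseteq G_m,\ \dist(p,L_{\lfloor2m/3\rfloor})\ge r_m\big\},\qquad m\ge n.
\]
This preserves (a).

To prove (b), let $\B(0,\rho r_n)$ be the largest ball about $0$ in $G_n$; note that $\rho\to\infty$ as $n\to\infty$. Suppose that $|p|\le(\rho-11)r_n$ and $\dist(p,L_{\lfloor2m/3\rfloor})\ge11r_m$ for all $m\ge n$. Since $11r_{m+1}+3r_m\le11r_m$, induction gives $\B(p,11r_m)\subseteq G_m$ for $m\ge n$. Thus, $p\in G_\infty$. The ball $\B(0,\rho r_n)$ contains at most $(1+2\rho r_n/r_j)^d$ points of $L_j$. Hence, the distance conditions exclude at most the fraction
\[
\sum_{m\ge n}11^d\Big(\frac{r_m}{\rho r_n}+\frac{2r_m}{r_{\lfloor2m/3\rfloor}}\Big)^d
\]
of its volume. This tends to zero as $n\to\infty$, and we fix $n$ so that $\vol G_\infty>0$. Next, let $c\in Y_{m+1}$, $p\in Z_{m+2}$ and $j:=n+\lceil3(m+1)/2\rceil$. Then, $p\in L_j\setminus\{c\}$ or $p\in G_{j+1}$. In both cases, $|p-c|\ge r_j$, which completes the proof of (b).

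For $m\ge m_1$ and $b\le1/2$, statements (c), (d) and (e) follow from (a) and Lemma~\ref{lem:partner}, because $3r_{m+1}\ge3r_m/2$. For the finitely many $m<m_1$, we decrease $b$ so that (e) concerns only the finitely many deep holes lying in the compact set $Z_{m+2}$. These are not in $L_{m+1}$. After decreasing $b$ once more, it suffices to find, for each such hole $u$, a point $c\in Y_{m+1}$ with $|c-u|<r_m$ and $\xi\cdot(c-u)>0$.

If $d\le2$, then there is no such hole, and $G_m$ is a union of full-dimensional Delaunay faces. Hence, (c)--(e) hold, and (f) is clear from the construction. From now on, let $d\ge4$ and $m<m_1$. We rescale so that $r_m=1$ and put $X:=x_m+1\ge5$. A vector of $L_m$ lies in $G_m$ if its squared length is less than $X$. Points of $G_{m+j}$ have squared length at most $X/2^j$ for $j\in\{1,2,3\}$.

For (c), choose the vector $e_i$ in (F3) with the smallest $|c\cdot e_i|$. Then,
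\[
|c\pm e_i|^2\le X/2+1+\sqrt{2X/d}.
\]
This is less than $X$ unless $d=4$ and $X=5$. In that case, it is less than $6$, which suffices since squared lengths are even. Thus, $c\pm e_i\in G_m$. The same argument applies at level $m+1$.

For (d), first let $p\in Y_{m+2}\subseteq\frac12L_m$. Reflection in $p$ preserves $L_m$, so the vertices of the carrier are the nearest lattice points of $p$. Their lengths are at most $\sqrt X/2+1<\sqrt X$. Now let $p\in G_{m+3}$. If $0$ is a vertex of the carrier, then all vertices have length at most $2$. Otherwise, \eqref{eq:V} gives
\[
2\le\sum_i\lambda_i|z_i|^2=|p|^2+V_m(p)\le|p|^2+1-|p-o|^2.
\]
Hence, $|p|\ge1$, and each vertex $z$ satisfies
\begin{equation}\label{eq:carrier}
|z|\le|p|+\sqrt{|p|^2-1}+1.
\end{equation}
The right side is at most $(1+\sqrt2)|p|<\sqrt8\,|p|\le\sqrt X$.

For (e), if $u\in Y_{m+2}$, then it is the midpoint of two points of $L_{m+1}\cap G_{m+1}$ at distance $r_{m+1}$ from it, by the proof of (c). One of them works. If $u\in G_{m+3}$, then $|u|\ge1$, and the point $c$ of Lemma~\ref{lem:partner} satisfies $|c|<2|u|\le\sqrt X\,r_{m+1}$. Hence, $c\in G_{m+1}$.

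Finally, we prove (f), taking $m=0$. The set $G_2$ is the unit ball, so it misses $S_0$. The argument leading to \eqref{eq:carrier} shows that all points in a neighborhood of $G_2$ have carriers with vertices in $G_0$. For $c\in Y_1$, we have $|c+e_i|^2+|c-e_i|^2\le6$ for all $i$. Either both terms are at least $2$, or they are $0$ and $4$. So, all $c\pm e_i$ lie in $G_0$. This proves the inclusion. Distinct points $z,z'\in S_0$ satisfy
\[
z\cdot z'\le\tfrac12(|z|^2+|z'|^2-2)\le|z|^2,
\]
and $z\cdot z'=|z|^2$ is possible only if $|z|^2=2$ and $|z'|^2=4$. Hence, after the minimal vectors are stretched slightly, the direction $z$ exposes the point corresponding to $z$.
\end{proof}

\section{Sharpness of the constants under Euclidean norm}\label{sec:sharp}

We now state the main result of the paper.

\begin{theorem}\label{thm:sharp}
Let $\norm\cdot$ be the Euclidean norm, $q\in\{2,3,5,9,25\}$ and $\eta>0$. For every solid pointed polyhedral cone $C\subseteq\R^q$, there exists an instance of Problem~\ref{prob} with $\Gamma(x)=x$ and $I>0$ on which every run satisfies
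\begin{align}
\limsup_{k\to\infty}k^{2/d}\delta_k&\ge(1-\eta)\,2\Big(\frac{\Delta(L_0)I}{\pi_d}\Big)^{2/d},\label{eq:main}\\
\liminf_{k\to\infty}k^{2/d}\delta_k&\le\frac{1+\eta}{|\alpha|^2}\,\limsup_{k\to\infty}k^{2/d}\delta_k.\label{eq:osc}
\end{align}
Consequently, the constant in the upper bound of \eqref{eq:new} is optimal for $q\in\{2,3,9,25\}$, and the constant in the lower bound is optimal for $q\in\{2,3\}$.
\end{theorem}

The instance depends on a small number $\tau>0$ and on a large number $R$, chosen after $\tau$. The constants in $\OO(\cdot)$ below do not depend on $\tau$, $R$, $m$, $k$ or the run. We first define the instance and then prove three lemmas.

Let $S$ be obtained from $S_0$ by multiplying the minimal vectors by $1+\tau^2$, and put
\[
Z:=S\cup\{0\}\cup Z_1.
\]
By Lemma~\ref{lem:sets}(f), $\conv Z$ is a polytope with vertex set $S$. Choose a unit vector $e\in\Int C\cap\Int C^+$. Such a vector exists: otherwise, separation would give $a\ne0$ that is nonnegative on $C$ and nonpositive on $C^+$, whence $a\cdot a\le0$. With a linear isometry $U\colon\R^d\to e^\perp$, define
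\[
w(p):=(1-\tau\,\xi\cdot p)\,e+\tau Up,\qquad N(p):=|w(p)|.
\]
For small $\tau$, the set $w(\conv Z)$ lies in $\Int C\cap\Int C^+$. For $p,p'\in\conv Z$, we have
\begin{equation}\label{eq:N}
\frac{N(p)}{N(p')}=1+\tau\,\xi\cdot(p'-p)+\OO(\tau^2|p-p'|),\qquad
\frac{w(p)\cdot w(p')}{N(p)N(p')}=1-\OO(\tau^2|p-p'|).
\end{equation}
For $y\in\R^q$, let
\[
a_y(p):=-w(p)\cdot y-|p|^2=2x(y)\cdot p-t(y)-|p|^2,
\]
where $t(y):=e\cdot y$ and $x(y):=\frac\tau2\big(t(y)\xi-U^{\mathsf T}y\big)$. These are linear coordinates on $\R^q$. Hence, the functions $a_y$ are exactly those of the form $\text{const}-|p-x|^2$. This is the usual lifting of Delaunay subdivisions to a paraboloid \cite{ES}. For a convex combination $p=\sum_i\lambda_iz_i$, we have
\begin{equation}\label{eq:var}
a_y(p)=\sum_i\lambda_ia_y(z_i)+\sum_i\lambda_i|z_i-p|^2.
\end{equation}

Let $K:=\{y\mid a_y\le0\text{ on }Z\}$. This is a closed convex set with $K+C=K$, and it contains the paraboloid $t=|x|^2$. Since $w(Z)$ is a compact subset of $\Int C^+$, the set $(C-Re)\setminus K$ is bounded. Choose $\beta\ge R$ larger than the supremum of $\bar w\cdot y$ on this set. Our instance is given by the identity map $\Gamma$ and
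\begin{equation}\label{eq:inst}
\X:=\{y\in(C-Re)\cap K\mid\bar w\cdot y\le\beta\}.
\end{equation}

\begin{lemma}\label{lem:inst}
For the instance \eqref{eq:inst}, we have $\PP=(C-Re)\cap K$ and $\PP_0=C-Re$. In each iteration with $\delta_k>0$, there exist a finite set $T_k\subseteq Z$ on which $a_{y_k}=0$ and positive weights $\lambda_p$ with sum $1$ such that
\begin{gather}
\mathcal H_k=\Big\{y\Bigm|\sum_{p\in T_k}\lambda_pa_y(p)\le0\Big\},\label{eq:Hk}\\
a_{v_k}(p)=\delta_kN(p)\big(1-\OO(\tau^2\operatorname{diam}T_k)\big)>0,\qquad p\in T_k.\label{eq:tight}
\end{gather}
We may take $T_0=\{0\}$.
\end{lemma}

\begin{proof}
Each ray of $C-Re$ from its apex reaches the level $\bar w\cdot y=\beta$ at a point of $K$. This gives the formula for $\PP$. Since each $w^j$ vanishes on a ray of $C$, it also gives the formula for $\PP_0$.

Let $v\in\PP_0\setminus K$, and let $y$ be its projection onto $K$. The set $Z$ is compact and Slater's condition holds. Hence, $y-v$ is a positive combination of finitely many $w(p)$ with $p\in Z$ and $a_y(p)=0$. In particular, $y-v\in C$ and $y\in\PP$. Thus, $|y-v|\le\delta^H(\PP_0,\PP)$. As $\bar w\cdot v<\beta$, the choice of $\gamma$ gives $y\in\A$. So, $y_k$ is the projection of $v_k$ onto $K$, and $w_k=(y_k-v_k)/\delta_k$ by \eqref{eq:cut}. This proves \eqref{eq:Hk}. For $p\in T_k$, we have $a_{v_k}(p)=\delta_k\,w(p)\cdot w_k$, so \eqref{eq:tight} follows from \eqref{eq:N}.

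The only vertex of $\A_0$ outside $K$ is $-Re$. It projects to the origin, because $0\in K\subseteq\{t\ge0\}$. Hence, $\mathcal H_0=\{y\mid a_y(0)\le0\}$.
\end{proof}

We say that iteration $k$ \emph{inserts} $c$ if $T_k=\{c\}$, and we call it \emph{auxiliary} if $T_k\subseteq S$. By \eqref{eq:Hk} and \eqref{eq:tight}, no set occurs twice as $T_k$. Therefore, only finitely many iterations are auxiliary. Note also that $\A_0$ contains any prescribed bounded set once $R$ is large enough.

The next lemma shows that the constraints indexed by $S$ are nearly satisfied whenever they are needed.

\begin{lemma}\label{lem:outer}
Let $R$ be sufficiently large. If iteration $k\ge1$ is not auxiliary, then $a_{v_k}\le\OO(\tau^2)$ on $S\cup S_0$.
\end{lemma}

\begin{proof}
Take $p\in T_k\setminus S$. Since $a_{y_k}(p)=0$ and $y_k\in K$, we have $2x(y_k)\cdot(z-p)\le|z|^2$ for all $z\in S$. By Lemma~\ref{lem:sets}(f), a ball of fixed radius about $p$ lies in $\conv S$. Hence, $x(y_k)$ and $t(y_k)$ are $\OO(1)$. The first cut gives $t(v_k)\ge0$, while $t(y_k)-t(v_k)=\delta_k\,e\cdot w_k\ge\delta_k/2$. Thus, $\delta_k=\OO(1)$ and $x(v_k)=\OO(1)$. It follows that $a_{v_k}$ is $\OO(1)$-Lipschitz on $\conv Z$, and that $\delta_kN<B$ on $Z$ for a constant $B$.

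Let $z\in S$. As $z$ is a vertex of $\conv Z$, there is a linear function $\phi$ with $\phi(z-p')\ge B\tau^{-2}|z-p'|$ for all $p'\in Z$. Define $y^*$ by
\[
a_{y^*}(p')=B-\phi(z-p')-|p'-z|^2.
\]
This point depends only on $z$ and $\tau$, so it lies in $\A_0$ for large $R$. Its distance from $K$ is at least $B/N(z)>\delta_k$. Hence, it violates $\mathcal H_j$ for some $j<k$. By \eqref{eq:Hk}, the weights of this cut satisfy $\sum_{p'\in T_j}\lambda_{p'}|p'-z|<\tau^2$. Since $v_k\in\mathcal H_j$, the Lipschitz bound gives $a_{v_k}(z)\le\OO(\tau^2)$. The same bound extends to $S_0$, whose points are within $\OO(\tau^2)$ of $S$.
\end{proof}

\begin{lemma}\label{lem:order}
Let $\tau$ be sufficiently small and $R$ sufficiently large. Apart from the auxiliary iterations, every run inserts $0$, then all points of $Y_1$, then all points of $Y_2$, and so on. If iteration $k$ inserts a point of $Y_{m+1}$, then $\delta_k=(1+\OO(\tau))r_m^2$.
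\end{lemma}

\begin{proof}
We use induction on $k\ge1$. Suppose that the earlier iterations that are not auxiliary have inserted $0$, all of $Y_1,\dots,Y_m$, and a proper subset of $Y_{m+1}$. We call the remaining points of $Y_{m+1}$ \emph{missing}.

Let $c$ be missing, and consider the point $y$ with
\[
a_y(p)=r_m^2-\kappa\tau^2r_m^3-|p-c|^2,
\]
where $\kappa>0$ is a constant. This function is nonpositive on $L_{m+1}\setminus\{c\}$. It is also nonpositive on $S$ if $\kappa$ is large enough. Indeed, $\dist(Z_1,S)$ is bounded below, which settles all but finitely many $m$; for those, we use $\dist(c,S)\ge r_m-2\tau^2$. For fixed $\tau$, all such points $y$ lie in a bounded set, hence in $\A_0$ for large $R$. Therefore, $y\in\A_k$, and
\begin{equation}\label{eq:low}
\delta_kN(c)\ge r_m^2-\kappa\tau^2r_m^3.
\end{equation}
In particular, $\delta_k>0$.

Assume that iteration $k$ is not auxiliary, and write $a:=a_{v_k}$, $T:=T_k$. By \eqref{eq:N}, \eqref{eq:tight} and \eqref{eq:low}, every $p\in T$ and every missing $c$ satisfy
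\begin{equation}\label{eq:key}
a(p)\ge r_m^2\Big(1+\tau\,\xi\cdot(c-p)-\OO\big(\tau^2(|c-p|+\operatorname{diam}T+r_m)\big)\Big).
\end{equation}
In particular, $a\ge(1-\OO(\tau))r_m^2$ on $T$. On the other hand, $a\le0$ at all inserted points. Every point of $L_m\cap G_m$ is inserted or belongs to $S_0$, and the latter is possible only for $m\le1$. By Lemma~\ref{lem:outer},
\begin{equation}\label{eq:up}
a\le\OO(\tau^2r_m^3)\quad\text{on }L_m\cap G_m.
\end{equation}

\emph{Step 1: localization.} Suppose that the carrier in $L_m$ of some $p\in T$ has all its vertices in $G_m$. In what follows, $o(\cdot)$ refers to $\tau\to0$ and is uniform in $m$ and $k$. By \eqref{eq:var} and \eqref{eq:up}, we have $a(p)\le V_m(p)+\OO(\tau^2r_m^3)$. Hence, $V_m(p)\ge(1-\OO(\tau))r_m^2$. All $L_m$ are similar, so compactness gives a deep hole $u$ of $L_m$ with $|p-u|=o(r_m)$. Then, $p$ and $u$ have the same carrier, and
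\begin{equation}\label{eq:near}
a(p)\le r_m^2-|p-u|^2+\OO(\tau^2r_m^3).
\end{equation}
The affine function $a-(r_m^2-|\cdot-u|^2)$ is at most $o(r_m^2)$ on the carrier and at least $-o(r_m^2)$ at $p$. The carrier contains a ball about $p$ whose radius is a fixed multiple of $r_m$. Hence, this affine function has gradient $o(r_m)$ and value $o(r_m^2)$ at $u$. It follows that
\begin{equation}\label{eq:ball}
a=\varrho^2-|\cdot-x|^2,\qquad x=u+o(r_m),\qquad\varrho=r_m+o(r_m).
\end{equation}
Since $a\ge(1-\OO(\tau))r_m^2$ on $T$, we conclude that $\operatorname{diam}T=o(r_m)$.

\emph{Step 2: $T$ does not meet $Z_{m+2}$.} Suppose that $p\in T\cap Z_{m+2}$. By Lemma~\ref{lem:sets}(d), Step~1 applies. By Lemma~\ref{lem:sets}(e), there are two cases for the deep hole $u$.

If $u\in Y_{m+1}$, then $a(u)>0$ by \eqref{eq:ball}, so $u$ is missing. We take $c=u$ in \eqref{eq:key} and compare with \eqref{eq:near} to get $|p-u|^2=\OO(\tau r_m^3)$. This contradicts Lemma~\ref{lem:sets}(b) for small $\tau$.

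If $u$ has a partner $c\in Y_{m+1}$, then $a(c)>0$ by \eqref{eq:partner} and \eqref{eq:ball}, so $c$ is missing. Now, \eqref{eq:partner} and \eqref{eq:key} give $a(p)\ge r_m^2+(b-o(1))\tau r_m^3$. This contradicts \eqref{eq:near} for small $\tau$.

\emph{Step 3: $T$ is a single missing point.} By Step~2, $T$ consists of missing points and points of $S$, and it contains a missing point $c$. By Lemma~\ref{lem:sets}(c), \eqref{eq:var} and \eqref{eq:up},
\begin{equation}\label{eq:Y}
a\le r_m^2+\OO(\tau^2r_m^3)\quad\text{on }Y_{m+1}.
\end{equation}
If $m\ge m_1$, then Step~1 applies to $c$ by Lemma~\ref{lem:sets}(a). The other points of $Y_{m+1}\cup S$ are at least a fixed multiple of $r_m$ away from $c$, so $T=\{c\}$.

If $m<m_1$, then $r_m$ is bounded below, and $T\cap S=\emptyset$ by Lemma~\ref{lem:outer}. Suppose that $T$ contains two points $c,c'$. By the choice of $\xi$, we may label them so that $\xi\cdot(c-c')>0$. This number is bounded below, since only finitely many pairs are involved. Then, \eqref{eq:key} with $p=c'$ contradicts \eqref{eq:Y} for small $\tau$. Again, $T=\{c\}$.

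This completes the induction. Every level is eventually exhausted, because only finitely many iterations are auxiliary. The estimate for $\delta_k$ follows from \eqref{eq:tight}, \eqref{eq:low} and \eqref{eq:Y}, since $N=1+\OO(\tau)$ on $Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We first compute $I$. Let $w\in\Int C^+$ be parallel to no $w(p)$ with $p\in Z$, and let $y$ minimize $w\cdot y$ over $\PP$. Then, $w$ is a positive combination of normals from $w(Z)\cup\{w^1,\dots,w^J\}$ that are active at $y$, and none of them is parallel to $w$. Hence, $s$ is affine along a nonradial segment centered at $w$, and $f(w/|w|)=0$ whenever it is defined.

For large $R$, the set $\PP$ contains the part of the paraboloid $t=|x|^2$ over a neighborhood of $Z$. Hence, $g(p)=-s(w(p))$ satisfies $g(p)\ge|p|^2$ near $Z$, with equality on $Z$. Thus, $D^2g$ is twice the identity at every Alexandrov point that is a density point of $Z$. The set $Z\setminus G_\infty$ is countable, so Remark~\ref{rem:chart} gives
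\begin{equation}\label{eq:I}
I=(1+\OO(\tau))\,2^{d/2}\vol G_\infty>0.
\end{equation}

Next, we count the iterations. A Voronoi cell of $L_{m+1}$ has volume $\pi_d(r_m/2)^d/\Delta(L_0)$. For $m\ge m_1$, the cells of the points of $L_{m+1}\cap G_{m+1}$ cover $G_\infty$ by Lemma~\ref{lem:sets}(a). Hence,
\[
\#(Y_1\cup\dots\cup Y_{m+1})\ge\frac{2^d\Delta(L_0)\vol G_\infty}{\pi_d\,r_m^d}-\#S_0-1.
\]
In particular, $Y_{m+1}\ne\emptyset$ for infinitely many $m$. For these $m$, let $k_m$ be the iteration that inserts the last point of $Y_{m+1}$. By Lemma~\ref{lem:order}, $k_m$ is at least the above number, and $\delta_{k_m}=(1+\OO(\tau))r_m^2$. Using \eqref{eq:I}, we obtain
\[
\limsup_{k\to\infty}k^{2/d}\delta_k\ge(4-\OO(\tau))\Big(\frac{\Delta(L_0)\vol G_\infty}{\pi_d}\Big)^{2/d}\ge(2-\OO(\tau))\Big(\frac{\Delta(L_0)I}{\pi_d}\Big)^{2/d}.
\]
This is \eqref{eq:main} for small $\tau$. For large $m$, iteration $k_m+1$ is not auxiliary, so it inserts a point of a later level. Hence, $\delta_{k_m+1}\le(1+\OO(\tau))|\alpha|^{-2}\delta_{k_m}$, which gives \eqref{eq:osc}.

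For $d\in\{1,2,8,24\}$, we have $\Delta(L_0)=\Delta_d$, so \eqref{eq:main} shows that the upper bound in \eqref{eq:new} is sharp. The ratio of the upper to the lower bound in \eqref{eq:new} is $4(\Delta_d/\vartheta_d)^{2/d}$. Since $\vartheta_1=1$ and $\vartheta_2=2\pi/\sqrt{27}$, see \cite{CS}, this ratio is $4$ for $d=1$ and $3$ for $d=2$. In both cases, it equals $|\alpha|^2$. Thus, \eqref{eq:osc} and Theorem~\ref{thm:bounds} show that the lower bound is sharp.
\end{proof}

\begin{remark}
Theorems~\ref{thm:bounds} and \ref{thm:sharp} remain true if $\delta_k$ is replaced with the error $\delta_k':=\delta^H(\A_k+C,\PP)$ for the upper image itself. Indeed, $\delta_k'\le\delta_k$ by \cite[Lemma 6.7]{AUU}, with equality for the instance \eqref{eq:inst}. If $I>0$, then the proof of the lower bound in Theorem~\ref{thm:bounds} applies to $\delta_k'$, since it estimates distances by normals in $C^+$.
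\end{remark}

\section{Examples and comparison of the constants}\label{sec:ex}

The bounds that are sharp under the Euclidean norm take the following form.
\begin{center}
\begin{tabular}{cccc}
\toprule
$q$&scaled error&sharp bound on $\limsup$&sharp bound on $\liminf$\\
\midrule
$2$&$k^2\delta_k$&$I^2/2$&$I^2/8$\\
$3$&$k\,\delta_k$&$I/\sqrt3$&$I/\sqrt{27}$\\
$9$&$k^{1/4}\delta_k$&$I^{1/4}$&not determined\\
$25$&$k^{1/12}\delta_k$&$2I^{1/12}$&not determined\\
\bottomrule
\end{tabular}
\end{center}
For $q=5$, the bound $\Delta_4/\pi_4\le0.13126$ of Cohn and Elkies \cite{CE} shows that the upper constant in \eqref{eq:new} exceeds the optimal one by at most $2.5\%$. It is optimal if $D_4$ is a densest packing, as conjectured.

Next, we compare \eqref{eq:new} with \eqref{eq:old} in all dimensions.

\begin{corollary}
Let $\norm\cdot$ be the Euclidean norm, and let $\omega<1/2$ be the fraction of $\mathbb S^d$ occupied by $C^+$. Then, \eqref{eq:old} remains true with $16$ replaced by $2\Delta_d^{2/d}\omega^{1/d}<2$.
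\end{corollary}

\begin{proof}
The surface area of $\A$ is at most $q\pi_qR(\A)^d$. By the Cauchy--Schwarz inequality, we get $I^2\le\omega(q\pi_q)^2R(\A)^d$. The result follows from Theorem~\ref{thm:bounds}.
\end{proof}

For instance, in Example~1 of \cite{AUU}, the set $\Gamma(\X)$ is a unit ball and $C=\R^q_+$. For $q\in\{2,3\}$, we have $I=\pi/2$ and $R(\A)\ge1$. The bound \eqref{eq:old} is at least $16\pi^2$ for $q=2$ and at least $64$ for $q=3$. The corresponding upper bounds in \eqref{eq:new} are $\pi^2/8\approx1.23$ and $\pi/\sqrt{12}\approx0.91$.

\section{Conclusion}\label{sec:con}

For the Euclidean norm and $q\in\{2,3,9,25\}$, we have determined the worst-case asymptotic constant of the algorithm of \cite{AUU} relative to the curvature integral. It is given by the densest sphere packing of $\R^{q-1}$, and no rule for choosing among farthest vertices can lower it. For the other values of $q$, the bounds \eqref{eq:new} differ by a factor of at most $4$, and we do not know whether the packing bound is sharp; the first open case is $q=4$. Our upper images have infinitely many facets. We do not know whether the same constants are needed for $q\in\{3,9,25\}$ when the frontier is smooth and positively curved.

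\end{document}
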